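# Outliers in System Identification: an Input Design that Needs Only $(1+\varepsilon)m$ Clean Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a finite impulse response system of order $m$ from $n$ outputs, of which only $k$, at unknown times, are free of outliers. The disturbance is an arbitrary sequence that does not depend on the input. Whatever the input, $\ell_1$ minimization needs $k$ to be of order $\sqrt{mn}$. We construct a random input of unit power and a polynomial-time estimator that recover the system exactly as soon as $k\ge(1+\varepsilon)m$, however long the record is. No method succeeds with $k<m$. When the clean outputs carry noise of size $\sigma$, the same estimator is stable without knowing $k$ or $\sigma$. If also $k\ge m\log(n/m)$, its error is $O(\sigma\sqrt{mn}/k)$. For $k\le n/2$ this rate is optimal over all inputs of unit power and all estimators.

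## 1 Introduction

A system with impulse response $x=(x_0,\dots,x_{m-1})^T$, driven by an input $h$, produces the observations

$$y=Hx+e+w,\qquad H=\begin{bmatrix}h_1&h_0&\cdots&h_{2-m}\\ h_2&h_1&\cdots&h_{3-m}\\ \vdots&&&\vdots\\ h_n&h_{n-1}&\cdots&h_{n-m+1}\end{bmatrix}.\tag{1.1}$$

Here $e$ contains the outliers and $w$ is the observation noise. We treat $d=e+w$ as a fixed unknown vector, so random disturbances independent of the input are covered by conditioning. Let $d_{(k)}$ be the $k$-th smallest of $|d_1|,\dots,|d_n|$. Throughout, $k$ counts the good samples, and $\alpha=k/n$.

The standard estimator is

$$\min_{z}\|y-Hz\|_1 .\tag{1.2}$$

Xu, Bai and Cho [1] proved that, for white Gaussian input, (1.2) corrects any fixed outlier vector with a positive fraction of zeros. They also proved consistency under a mild condition on the noise. Their results hold for fixed $m$ as $n\to\infty$. They leave open how many clean samples a system of order $m$ requires.

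Most later work concerns matrices with independent Gaussian rows. If the outliers may depend on the matrix, (1.2) tolerates a fraction of about $0.239$ [2,3]. For outliers independent of the matrix, work including [4] led to the result of d'Orsi, Novikov and Steurer [5], which is the closest to ours. They obtain the error $O(d_{(k)}\sqrt{mn}/k)$ provided $n\gtrsim m/\alpha^2$, that is, $k\gtrsim\sqrt{mn}$. Without noise, exhaustive search needs only $O(m/\alpha)$ samples. Diakonikolas, Gao, Kane, Lafferty and Pensia [6] gave a statistical query lower bound indicating that, for Gaussian rows, efficient algorithms cannot avoid the factor $\alpha^{-2}$. Recent work on dynamical systems [7,8] studies $\ell_1$ and Huber estimators under attacks on the state.

In system identification the experimenter chooses the input, although $H$ must remain Toeplitz. We show that this freedom closes the gap. With a suitable input, $n=(1+\varepsilon)m/\alpha$ samples suffice in polynomial time, for every pattern of outliers and every $\alpha$. The constant $1$ is sharp, and the recovery is stable under noise.

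There is a close connection with coding theory. Efficient schemes of optimal rate are known for oblivious errors over finite alphabets [9] and for sparse real vectors with a known distribution [10]. In both cases the encoder is designed freely, whereas ours must be a convolution, and the clean samples may all lie in one window of length $(1+\varepsilon)m$. We borrow several ideas:

- concatenation of codes [11];
- spectral zeros as parity checks [12];
- layers of checks of decreasing size [13];
- aliasing as a hash function [14].

For the small subproblems we combine least quantile regression [15] with a weighted residual test of the kind studied in [16]. The use of a random input to obtain confidence sets under arbitrary noise appears in [17].

Section 2 states the result for outliers alone and constructs the input. Section 3 adds observation noise and completes the proof. Section 4 gives lower bounds that hold for every input, and Section 5 lists open questions.

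## 2 With Only Outliers

The estimator knows the random choices that define the input. Running time is counted in arithmetic operations on real numbers.

**Theorem 2.1.** *For $\varepsilon,\delta\in(0,1)$ there is a constant $C=C(\varepsilon,\delta)$ with the following property. For every $m$ there are a random input satisfying*

$$E h_t^2\le1,\qquad |h_t|\le 8(\log_2 2m)^2,$$

*and an estimator $\hat x$ using at most $Cm^4(n/m)^C$ operations, such that the following holds. For every $n$, every $x$, and every $e$ with at least $(1+\varepsilon)m$ zero entries, the data $y=Hx+e$ give $\hat x=x$ with probability at least $1-\delta$.*

**Remark.** The input does not depend on $n$ or on the number of outliers. By Theorem 4.1, the factor $1+\varepsilon$ cannot be replaced by a number below $1$.

We first describe the strategy. A train of pulses with spacing $D$ splits (1.1) into $D$ problems of bounded order, which can be solved by exhaustive search. A random choice of $D$ gives almost all of them their share of clean samples (Lemma 2.2). A small fraction of the problems may still fail. We therefore pass the pulses through a filter with narrow spectral notches. The notches impose linear relations between the problems, and these determine the missing answers (Lemma 2.4).

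**The input.** We identify finite sequences with polynomials. Fix $\gamma\le1/100$ with $1/\gamma$ an integer, and an integer $L\ge2/\gamma$. For the rest of this section $m\ge m_0(\gamma,L)$ is large, and $C,c$ are absolute constants. The random choices below are independent, except that the shifts and pulses are drawn given $D$.

*Pulses.* Choose $D$ uniformly among the integers in $(m/L,2m/L]$ that have no prime factor $\le L^2$. Divide $\mathbb Z$ into segments of $Lm$ consecutive times, with a uniformly random offset. For segment $a$ choose a shift $s_a$ uniformly modulo $D$. For $t$ in segment $a$, let $\tilde c_t$ be uniform on $[-1,1]$ if $t\equiv s_a\pmod D$, and let $\tilde c_t=0$ otherwise.

*Pulse shape.* By [18], for every $D\ge3$ there is a polynomial $p$ of degree $D-1$ with coefficients $\pm1$ such that $|p(z)|\ge c\sqrt D$ on the unit circle. Fix one. Its only purpose is to keep the peak of the input small.

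*Notch filter.* Put $r_*=\lceil\log_2\log_2 2m\rceil$, $B_r=2^r/\gamma$ and $J_r=B_r^4$. We may assume $m\ge B_{r_*}^5$. For $1\le r\le r_*$, choose an integer $\tau_r$ uniformly in $[m/B_r^5,\,2m/B_r^5]$ and an angle $\omega_r$ uniformly in $[0,2\pi)$. Define

$$F_r(z)=1-\frac{z+\dots+z^{J_r}}{J_r},\qquad g_r(z)=F_r(e^{\mathrm i\omega_r}z^{\tau_r})F_r(e^{-\mathrm i\omega_r}z^{\tau_r}),\qquad g=\prod_{r\le r_*}g_r .$$

Each $g_r$ is real, has constant term $1$, and satisfies $\|g_r\|_1\le4$. Moreover $\deg g\le\sum_r4m/B_r\le4\gamma m$.

Up to a constant factor fixed below, the input is

$$h=\tilde c*p*g .$$

**The small problems.** Put

$$v=p*x/\sqrt D,\qquad X=g*v,\qquad \ell=\lfloor(1+5\gamma)m\rfloor,\qquad M=\lceil\ell/D\rceil .$$

Since $D\le\gamma m$, we have $\deg v\le(1+\gamma)m-2$ and $\deg X<\ell$. Also

$$MD\le(1+6\gamma)m,\qquad L/2\le M\le2L.\tag{2.1}$$

Call a time *steady* if it is not among the first $2m$ times of its segment. The *class* of a time $t$ in segment $a$ is $b=(t-s_a)\bmod D$. For a steady time of class $b$,

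$$y_t=\sum_{i=0}^{M-1}\tilde c_{\,t-b-iD}\,\theta_{b,i}+d_t,\qquad \theta_{b,i}=\sqrt D\,X_{b+iD}.\tag{2.2}$$

The regressor in (2.2) consists of $M$ consecutive pulse amplitudes, and different times in one class have different last pulses. Each class is therefore an identification problem of order $M$ with i.i.d. input. It has at most $n/D+n/(Lm)+2\le4n/D$ observations.

**Lemma 2.2.** *Let $S$ be a fixed set of $k\ge m$ times, and let $\eta>0$. With probability at least $1-C\log L/(\gamma^2\eta L)$, all but at most $\eta D$ classes contain at least $(1-\gamma)k/D$ steady times of $S$.*

**Proof.** A time fails to be steady with probability $2/L$. Hence the number $k'$ of steady times in $S$ is at least $(1-\gamma/2)k$, except with probability at most $4/(\gamma L)$.

Fix the offset. Let $S_a$ be the set of steady times of $S$ in segment $a$, and put $\hat S_a(u)=\sum_{t\in S_a}e^{2\pi\mathrm i tu}$. Given $D$, the count in any one class has mean $k'/D$. By Parseval's identity and the independence of the shifts, its variance is

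$$\frac1{D^2}\sum_a\sum_{j=1}^{D-1}|\hat S_a(j/D)|^2 .$$

For a set contained in an interval of length $Lm$, the large sieve inequality [19] states that

$$\sum_{q\le Q}\ \sum_{\substack{1\le j\le q\\(j,q)=1}}|\hat S_a(j/q)|^2\le(Lm+Q^2)|S_a| .$$

The reduced denominator $q$ of $j/D$ exceeds $L^2$, and it divides at most $2m/(Lq)$ of the possible values of $D$. Group the denominators into ranges $(Q,2Q]$ with $Q=2^iL^2<2m/L$. This gives

$$\sum_D\sum_{j=1}^{D-1}|\hat S_a(j/D)|^2\le\sum_Q\frac{2m}{LQ}(Lm+4Q^2)|S_a|\le\frac{36m^2}{L^2}|S_a| .$$

By Mertens' theorem, $D$ has at least $cm/(L\log L)$ possible values when $m$ is large. By Chebyshev's inequality, the expected fraction of classes with count below $(k'-\gamma k/2)/D$ is therefore at most

$$\frac{4}{\gamma^2k^2}\cdot\frac{Cm\log L}{L}\,k\le\frac{4C\log L}{\gamma^2L}.$$

Markov's inequality completes the proof. ∎

Next we show that the notches cost little on average. Division by $g_r$ always means multiplication by the power series $1/g_r$ modulo $z^\ell$. These operations on $\mathbb R^\ell$ commute.

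**Lemma 2.3.** *Division by $g_r$ has operator norm at most $49B_r^2$. For every fixed $\zeta\in\mathbb R^\ell$,*

$$E\|\zeta/g_r\|_2^2\le(1+C/B_r)\|\zeta\|_2^2 .$$

*The same bound holds for $E\|g_r*\zeta\|_2^2$, for every fixed finite sequence $\zeta$.*

**Proof.** Drop the index $r$, fix $\tau$, and write $1/F=\sum_af_az^a$. Then $f_0=1$, and $f_a=(1+1/J)^{a-1}/J$ for $1\le a\le J$. Each later coefficient is the average of the preceding $J$. Thus $0\le f_a\le3/B^4$ for $a\ge1$. Modulo $z^\ell$,

$$1/g_r=\sum_{0\le a,a'\le2B^5}f_af_{a'}e^{\mathrm i(a-a')\omega}z^{(a+a')\tau}.$$

Multiplication by $z$ is a contraction, so the operator norm is at most $(1+6B)^2\le49B^2$.

Terms with different values of $a-a'$ are orthogonal as functions of $\omega$. Hence

$$\frac{E\|\zeta/g_r\|_2^2}{\|\zeta\|_2^2}\le\sum_j\Big(\sum_{a-a'=j}|f_af_{a'}|\Big)^2\le\Big(1+\frac{18}{B^3}\Big)^2+4B^5\Big(\frac{21}{B^3}\Big)^2\le1+\frac CB .$$

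The coefficients of $F$ satisfy the same bounds in absolute value, which proves the last claim. ∎

The product $\prod_r(1+C/B_r)$ is bounded by an absolute constant. Given $D$, the variables $\tilde c_t$ are uncorrelated with variance $1/(3D)$. Consequently

$$Eh_t^2=E\big[\|p*g\|_2^2/(3D)\big]\le C .$$

Any $D$ consecutive times contain at most two pulses, so $|h_t|\le2\cdot4^{r_*}\le8(\log_22m)^2$. Dividing $h$ by an absolute constant gives both input bounds of Theorem 2.1. This only changes the constant in the error bound, and we suppress it from now on.

The next lemma fills in an arbitrary fixed set of missing coordinates of $X$. The noise amplification does not grow with $m$.

**Lemma 2.4.** *For $\delta\in(0,1)$ there is $\eta=\eta(\gamma,\delta)>0$ with the following property. Fix $U\subset\{0,\dots,\ell-1\}$ with $|U|\le\eta m$, and fix $\xi\in\mathbb R^\ell$ vanishing on $U$. Let $X=g*v$ with $\deg v\le(1+\gamma)m-2$. From $U$ and the entries of $X+\xi$ outside $U$, one can compute $\hat v$ in $O(m^4)$ operations such that, with probability at least $1-\delta$,*

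$$\|\hat v-v\|_2\le C\delta^{-1}m^{1/4}\|\xi\|_4 .$$

**Proof.** *Parity checks.* Since $F_r(1)=0$, the polynomial $z^{\tau_r}-e^{\mathrm i\omega_r}$ divides $X$. Thus $\sum_{a\in\mathbb Z}e^{\mathrm ia\omega_r}X_{j+a\tau_r}=0$ for every $j$. Taking real parts gives $X=\Phi_rX$, where the $\ell\times\ell$ matrix $\Phi_r$ has entries

$$(\Phi_r)_{j,\,j+a\tau_r}=-\cos(a\omega_r)\quad(a\ne0)$$

and is zero elsewhere. In particular its diagonal is zero.

Let $\|\cdot\|_*$ denote the largest absolute row or column sum of a matrix. This norm is submultiplicative and dominates the operator norm on $\ell_4$. We have $\|\Phi_r\|_*\le2B_r^5$. If $\tau_r$ divides $j-j'\ne0$, then $|j-j'|/\tau_r$ is one of at most $2B_r^5$ integers. Since $\tau_r$ has at least $m/(2B_r^5)$ possible values,

$$E|(\Phi_r)_{jj'}|\le4B_r^{10}/m\quad\text{for all }j,j'.\tag{2.3}$$

*The decoder.* Let $W_0$ be the coordinate projection onto $U$ and let $T_0=I-W_0$. As in the Newton–Schulz iteration, we square the residual operator at each step:

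$$T_r=T_{r-1}+W_{r-1}\Phi_rT_{r-1},\qquad W_r=W_{r-1}\Phi_rW_{r-1}.$$

The columns of $T_r$ indexed by $U$ vanish, so $T_r(X+\xi)$ can be computed from the data. Induction and $X=\Phi_rX$ give $X-T_rX=W_rX$. We set

$$\hat X=(I-W_{r_*})^{-1}T_{r_*}(X+\xi),\qquad\hat v=\hat X/g,$$

and $\hat v=0$ if the inverse does not exist.

*Convergence.* Put $G_r=2^{r+3}B_r^{10}/\delta$ and $\Lambda=\prod_{r\ge1}G_r^{2^{-r}}<\infty$. Choose $\eta=2^{-8}\Lambda^{-17}$. Define $a_0=1$ and $a_r=G_ra_{r-1}^2$. Then

$$\|T_r\|_*,\ \|W_r\|_*,\ G_1\cdots G_r\ \le\ a_r\le\Lambda^{2^r}.$$

Let $\mu_r=m^{-1}\sum_{i,j}|(W_r)_{ij}|$, so that $\mu_0\le\eta$. The matrix $\Phi_r$ is independent of $W_{r-1}$. By (2.3), the expectation of $\mu_r$ given the earlier levels is at most $4B_r^{10}\mu_{r-1}^2$.

Let $\mathcal E_r$ be the event that $\mu_s\le G_s\mu_{s-1}^2$ for all $1\le s\le r$. Markov's inequality gives $P(\mathcal E_{r_*})\ge1-\delta/2$. On $\mathcal E_r$ we have $\mu_r\le(\Lambda\eta)^{2^r}$. In particular, on $\mathcal E_{r_*}$,

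$$\|W_{r_*}\|_*\le m2^{-2^{r_*}}\le1/2,$$

so the inverse exists and has $\|\cdot\|_*$ norm at most $2$.

*The error.* On this event $\hat X-X=\sum_{r=0}^{r_*+1}\zeta_r$, where

$$\zeta_0=\xi,\qquad\zeta_r=W_{r-1}\Phi_rT_{r-1}\xi\quad(1\le r\le r_*),\qquad\zeta_{r_*+1}=W_{r_*}(I-W_{r_*})^{-1}T_{r_*}\xi .$$

For any matrix $W$, two applications of the Cauchy–Schwarz inequality give

$$\|W\zeta\|_2^2\le\|W\|_*\sum_j\Big(\sum_i|W_{ij}|\Big)\zeta_j^2\le\|W\|_*^{3/2}\Big(\sum_{i,j}|W_{ij}|\Big)^{1/2}\|\zeta\|_4^2 .$$

Write $Z=m^{1/4}\|\xi\|_4$. For $r\ge1$ it follows that, on $\mathcal E_{r-1}$, we have $\|\zeta_r\|_2\le a_r\mu_{r-1}^{1/4}Z$.

Now divide $\zeta_r$ by the factors $g_s$ with $s\le r$. By Lemma 2.3 this multiplies its norm by at most $\Lambda^{2^r}$. The result has norm at most

$$(\Lambda^{17}\eta)^{2^r/8}Z=2^{-2^r}Z .$$

The factors with $s>r$ are independent of this vector and of $\mathcal E_{r-1}$. By Lemma 2.3, dividing by all of them increases the mean square by at most an absolute factor. The same applies to $\zeta_0$, whose norm is at most $2Z$. Summing over $r$ gives

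$$E\big[\mathbf 1_{\mathcal E_{r_*}}\|\hat v-v\|_2\big]\le CZ .$$

Markov's inequality completes the proof. ∎

**Proof (of Theorem 2.1).** Apply Theorem 3.1 below with $k=\lceil(1+\varepsilon)m\rceil$, for which $d_{(k)}=0$. ∎

## 3 With Both Outliers and Observation Noises

We now allow every observation to be disturbed.

**Theorem 3.1.** *For $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ such that, for every $m$, there are an input and an estimator with the power, peak and running time bounds of Theorem 2.1 and the following property. For all $n\ge k\ge(1+\varepsilon)m$, all $x\in\mathbb R^m$ and all $d\in\mathbb R^n$, with probability at least $1-\delta$,*

$$\|\hat x-x\|_2\le C\,d_{(k)}\,\Delta\,\max(1,\Delta)^{\frac{2m}{k-m}},\qquad\Delta=\frac{\sqrt{mn}}k .\tag{3.1}$$

*The estimator uses neither $k$ nor $d_{(k)}$.*

**Remark.** For a given disturbance one may use the best $k$ in (3.1). The last factor equals $1$ when $k\ge\sqrt{mn}$. In that range (3.1) gives, with a Toeplitz matrix, the rate known for independent Gaussian rows [5]. The factor stays below $e^{2/\varepsilon}$ in the much larger range $k\ge m\log(n/m)$.

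It remains to solve the small problems (2.2). Their estimator must also report its own accuracy, so that unreliable classes can be discarded.

Fix $M\ge1$ and $\kappa,\nu\in(0,1)$. Until the end of Lemma 3.3, constants may depend on these three numbers. Let $(c_l)_{l\in\mathbb Z}$ be i.i.d. uniform on $[-1,1]$, and let $\varphi_l=(c_l,\dots,c_{l-M+1})^T$. We observe

$$z_l=\langle\varphi_l,\theta\rangle+d_l,\qquad l\in I,$$

where the set $I$ and the numbers $d_l$ are fixed, and $|I|\le N$ for a known $N\ge1$. Call an integer $q$ *admissible* if $(1+\kappa)M\le q\le|I|$, and put

$$\beta_q=\frac{\sqrt N}q\max\Big(1,\frac{\sqrt N}q\Big)^{\frac M{q-M}} .$$

For a candidate $\theta'$ with residuals $r_l(\theta')=z_l-\langle\varphi_l,\theta'\rangle$, define

$$\Psi_\mu(\theta')=\sum_{l\in I}\varphi_l\mathbf 1\{r_l(\theta')>\mu\},\qquad\mathcal C=\Big\{\theta':\sup_{\mu\in\mathbb R}\|\Psi_\mu(\theta')\|_2\le\sqrt{2MN/\nu}\Big\}.$$

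Let $r_{(q)}(\theta')$ be the $q$-th smallest absolute residual. The estimate $\hat\theta$ minimizes

$$\min_{q\text{ admissible}}\beta_q\,r_{(q)}(\theta')$$

over the closure of $\mathcal C$. The minimum value $\rho$ is the reported accuracy. We put $\rho=\infty$ and $\hat\theta=0$ if $\mathcal C$ is empty, if no $q$ is admissible, or if the $\varphi_l$ do not span $\mathbb R^M$.

This estimator can be computed in $(2N)^{O(M)}$ operations. Indeed, the hyperplanes $r_l=\pm r_{l'}$ and $r_l=0$ cut $\mathbb R^M$ into $(2N)^{O(M)}$ faces. On each face, membership in $\mathcal C$ is constant and every $r_{(q)}$ is affine and nonnegative. So the minimum is attained and is found by linear programs in dimension $M$.

Any $M$ of the vectors $\varphi_l$ are almost surely linearly independent. To see this, note that the variable of largest index occurs once in their determinant, and its cofactor is a determinant of the same type.

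To break ties, we subtract the least squares fit from $z$, run a fixed deterministic procedure on the remainder, and add the least squares estimate back. Then $\rho$ depends only on $(c_l)$ and $(d_l)$, and so does $\hat\theta-\theta$ whenever $\rho<\infty$.

**Lemma 3.2.** *For $u\ne0$, $\sigma>0$ and any set $J\subset I$ of $q$ indices,*

$$P\big(|d_l+\langle\varphi_l,u\rangle|\le\sigma\text{ for all }l\in J\big)\le\big(2^M\sqrt M\,\sigma/\|u\|_2\big)^q .$$

**Proof.** Let $A$ be the matrix of the map $c\mapsto(\langle\varphi_l,u\rangle)_{l\in J}$. Its rows are distinct shifts of $u$. The distance from a row to the span of the earlier rows equals $\|u*f\|_2$ for some polynomial $f$ with $f(0)=1$.

The Mahler measure $\mathfrak M(f)=\exp\int_0^1\log|f(e^{2\pi\mathrm it})|\,dt$ is multiplicative and satisfies $|f(0)|\le\mathfrak M(f)\le\|f\|_2$. Also $\|u\|_1\le2^{M}\mathfrak M(u)$. Each distance is therefore at least $2^{-M}\|u\|_2$, and

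$$\det AA^T\ge(2^{-M}\|u\|_2)^{2q}.$$

Each row has at most $M$ nonzero entries, so $A$ has at most $M^q$ nonzero $q\times q$ minors. By the Cauchy–Binet formula, one of them has absolute value at least $(2^{-M}\|u\|_2/\sqrt M)^q$. Condition on the variables outside this minor. The remaining ones have density at most $2^{-q}$, and a change of variables proves the bound. ∎

**Lemma 3.3.** *For every disturbance $(d_l)$:*

*(a) if $q$ is admissible, then $P(\rho\le\beta_qd_{(q)})\ge1-\nu$;*

*(b) for all $s>0$ and $t\ge1$, $\ P(\rho\le s,\ \|\hat\theta-\theta\|_2>ts)\le Ct^{-\kappa M/2}$.*

**Proof.** (a) As $\mu$ decreases, each coordinate of $\Psi_\mu(\theta)$ runs through partial sums of independent centered variables. Doob's inequality gives $E\sup_\mu\|\Psi_\mu(\theta)\|_2^2\le4MN/3$. Thus $\theta\in\mathcal C$ with probability at least $1-\nu$, and (a) follows.

(b) Let $K\ge1$. Let $R_K$ be the length of the shortest closed interval containing at least $K\sqrt N$ of the $d_l$, with $R_K=\infty$ if there is none.

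*Step 1. With probability at least $1-Ce^{-cK}$, the closure of $\mathcal C$ lies within distance $4R_K$ of $\theta$.*

We may assume that $R_K<\infty$ and that $K$ exceeds a large constant. Let $[\mu-R_K,\mu]$ be a shortest interval. Among the indices $l$ with $d_l$ in this interval, choose a set $J$ of at least $K\sqrt N/M$ that are congruent modulo $M$. The vectors $\varphi_l$, $l\in J$, are i.i.d.

For every unit vector $a$, symmetry and the Paley–Zygmund inequality give $P(\langle\varphi_l,a\rangle>1/4)\ge3/32$. By the Vapnik–Chervonenkis inequality [20], except with probability $Ce^{-c|J|}$, the empirical frequencies of all half-spaces are within $1/25$ of their probabilities. In that case, every unit vector $a$ has $\langle\varphi_l,a\rangle>1/4$ for at least $|J|/20$ indices in $J$.

Suppose $\|u\|_2>4R_K$, and put $a=u/\|u\|_2$. Every term of

$$\langle a,\Psi_\mu(\theta-u)-\Psi_\mu(\theta)\rangle=\sum_l\langle\varphi_l,a\rangle\big(\mathbf 1\{d_l+\langle\varphi_l,u\rangle>\mu\}-\mathbf 1\{d_l>\mu\}\big)$$

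is nonnegative, and each of the indices just found contributes more than $1/4$. So the sum is at least $K\sqrt N/(80M)$. By Hoeffding's inequality, $\|\Psi_\mu(\theta)\|_2\le K\sqrt N/(160M)$ except with probability $Ce^{-cK^2}$. For large $K$ it follows that $\theta-u\notin\mathcal C$, which proves Step 1.

*Step 2. A distant candidate within this ball is unlikely to fit many observations.*

Suppose that $u=\theta-\hat\theta$ satisfies $ts<\|u\|_2\le4R_K$, and that $\rho\le s$. Then for some admissible $q$ there are $q$ indices with

$$|d_l+\langle\varphi_l,u\rangle|\le\sigma:=s/\beta_q .$$

Choose $j\ge0$ so that $R=2^jts$ satisfies $R<\|u\|_2\le2R$, and put $\lambda=R/\sigma=2^jt\beta_q$. We bound the probability of this event for each pair $(j,q)$ with $R<4R_K$.

The $q$ indices belong to the deterministic set $\{l:|d_l|\le\sigma+2\sqrt MR\}$. Every interval of length $R/5$ contains fewer than $K\sqrt N$ of the $d_l$. So this set has at most $CK\sqrt N\max(1,1/\lambda)$ elements.

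If $\lambda\le1$, this number is at most $CKq/t$, because $\beta_q\ge\sqrt N/q$. The event is then impossible as long as $CK<t$.

If $\lambda>1$, take a $\sigma$-net of the shell $\{R\le\|u\|_2\le2R\}$ with at most $(5\lambda)^M$ points. Moving $u$ to the net changes each residual by at most $\sqrt M\sigma$. By Lemma 3.2 and a union bound, the probability is at most

$$(5\lambda)^M\Big(\frac{CK\sqrt N}q\Big)^q\Big(\frac C\lambda\Big)^q\le(C_1K)^q(2^jt)^{-(q-M)} .$$

Here we used $\beta_q^{\,q-M}\ge(\sqrt N/q)^q$. Take $C_1$ at least as large as the constant in the case $\lambda\le1$.

It suffices to prove (b) for large $t$. Choose $K$ so that $C_1K=t^{\kappa/4}$. Since $q\le2(q-M)/\kappa$, the last bound is at most $(2^j\sqrt t)^{-(q-M)}$. Its sum over $j\ge0$ and $q-M\ge\kappa M$ is at most $4t^{-\kappa M/2}$. The exceptional probability in Step 1 is also $O(t^{-\kappa M/2})$. ∎

**Proof (of Theorem 3.1).** Choose the constants in the following order:

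1. $\gamma\le\varepsilon/100$, with $1/\gamma$ an integer;
2. $\eta=\eta(\gamma,\delta/4)$ from Lemma 2.4;
3. $\kappa=\varepsilon/2$ and $\nu=\eta\delta/16$;
4. $L\ge2/\gamma$ so large that Lemma 2.2, with $\eta/4$ in place of $\eta$, fails with probability at most $\delta/4$.

We prove (3.1) with any $\sigma>d_{(k)}$ in place of $d_{(k)}$. Since the estimator does not depend on $\sigma$, we may then let $\sigma\downarrow d_{(k)}$.

If $m<m_0(\gamma,L)$, use an i.i.d. uniform input. Apply Lemma 3.3 with $M=m$, $N=n$, $q=k$, $s=\beta_k\sigma$ and a large constant $t$. This proves the theorem for such $m$.

For $m\ge m_0$, use the input of Section 2 and the following estimator.

1. Solve each problem (2.2), with $N=4n/D$, to obtain $\hat\theta_b$ and $\rho_b$.
2. Discard the $\lfloor\eta D/2\rfloor$ classes with the largest $\rho_b$, breaking ties by index. Let $U$ be the set of coordinates of $X$ in these classes. By (2.1), $|U|\le\eta m$.
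3. Estimate the other coordinates by $\hat\theta_{b,i}/\sqrt D$, and apply Lemma 2.4 to obtain $\hat v$.
4. Let $\hat x$ be the least squares solution of $p*x/\sqrt D=\hat v$.

This takes $D(2N)^{O(L)}+O(m^4)$ operations.

Put $q=\lceil(1-\gamma)k/D\rceil$. By (2.1) and $k\le2(k-m)/\varepsilon$,

$$q-M\ge\frac{k-m-7\gamma k}D\ge\frac{0.86(k-m)}D,\qquad\text{so}\qquad\frac M{q-M}\le\frac{2m}{k-m}\le\frac1\kappa .$$

Also $\sqrt N/q\le3\sqrt{nD}/k\le\Delta$. Hence $s:=\beta_q\sigma$ satisfies

$$s\le\sigma\Delta\max(1,\Delta)^{2m/(k-m)} .$$

Apply Lemma 2.2 to a set of $k$ times with $|d_t|\le\sigma$. Except with probability $\delta/4$, all but at most $\eta D/4$ classes contain $q$ such steady times. Condition on $D$, the offset and the shifts. By Lemma 3.3(a) and Markov's inequality, except with probability $\delta/4$, at most $\eta D/4$ of the classes containing $q$ such times have $\rho_b>s$. On these two events, every retained class has $\rho_b\le s$.

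Since $\kappa M/2\ge\varepsilon L/8>5$, Lemma 3.3(b) gives

$$E\big[\|\hat\theta_b-\theta_b\|_2^4\,\mathbf 1\{\rho_b\le s\}\big]\le Cs^4$$

for every class, including those with few clean samples. Let $\xi$ be the error in the retained coordinates of $X$, extended by zero on $U$. Outside a further event of probability $\delta/4$,

$$m\|\xi\|_4^4\le\frac m{D^2}\sum_b\|\hat\theta_b-\theta_b\|_2^4\,\mathbf 1\{\rho_b\le s\}\le C(\varepsilon,\delta)\,s^4 .$$

By the tie-breaking rule, the numbers $\rho_b$ do not depend on the parameters $\theta_b$, and neither do the errors $\hat\theta_b-\theta_b$ with $\rho_b<\infty$. So the three events above, and on them $U$ and $\xi$, are determined by $d$ and the random choices defining the pulse train. These choices are independent of $g$.

We may therefore condition on them and apply Lemma 2.4. Except with probability $\delta/4$, it gives $\|\hat v-v\|_2\le C(\varepsilon,\delta)s$. Finally, $|p(z)|\ge c\sqrt D$ implies $\|\hat x-x\|_2\le\|\hat v-v\|_2/c$. ∎

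## 4 Lower Bounds for Arbitrary Inputs

We now show that the sample threshold and the error rate cannot be improved, and that no input allows (1.2) to reach this threshold.

**Theorem 4.1.** *Fix any random input and any estimator $\hat x$, and let $1\le k\le n$.*

*(a) If $k<m$, there are $x$ and $d$ with $d_{(k)}=0$ such that $P(\hat x=x)=0$.*

*(b) If $Eh_t^2\le1$ for all $t$, $k\le n/2$ and $\sigma>0$, there are $x$ and $d$ with $d_{(k)}\le\sigma$ such that*

$$P\big(\|\hat x-x\|_2\ge c\,\sigma\sqrt{mn}/k\big)\ge1/2,$$

*where $c>0$ is an absolute constant.*

*(c) There is an outlier vector $e$ with $k$ zero entries such that, when $w=0$, the probability that $x$ is the unique solution of (1.2) is at most $8/m+3k/\sqrt{mn}$.*

**Proof.** In each part we draw the unknowns at random, independently of the input. Averaging then yields a fixed choice.

(a) Let $d_t=0$ for $t\le k$. Let the other entries of $d$ and all entries of $x$ be independent standard Gaussians. Given the input and $y$, the vector $x$ is Gaussian. Its conditional covariance is nonzero, because the first $k$ rows of $H$ have a nontrivial kernel. Hence it equals $\hat x$ with probability zero.

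(b) Let $d\sim N(0,r^2I)$ and $x\sim N(0,r^2I/n)$, with $r=c_0\sigma n/k$. For $k\le n/2$, Gaussian order statistics satisfy $Ed_{(k)}\le Crk/n$. So $d_{(k)}\le\sigma$ with probability at least $0.9$ if $c_0$ is small.

Given the input and $y$, the vector $x$ is Gaussian with covariance $r^2(nI+H^TH)^{-1}$. With probability at least $0.9$ we have $\operatorname{tr}H^TH\le10mn$. In that case at least $\lceil m/2\rceil$ eigenvalues of the covariance are at least $r^2/(21n)$. By Anderson's inequality, the conditional probability that $\|\hat x-x\|_2\le c_1r\sqrt{m/n}$ is at most $P(\chi^2_{\lceil m/2\rceil}\le21c_1^2m)$. This is below $0.1$ for a small absolute constant $c_1$. Thus, with probability at least $0.7$, both $d_{(k)}\le\sigma$ and $\|\hat x-x\|_2\ge c_0c_1\sigma\sqrt{mn}/k$.

(c) Let $s$ be a uniform sign vector and $S$ an independent uniform set of $k$ times. Put $e=s$ outside $S$ and $e=0$ on $S$. If $H$ has rank less than $m$, the solution is not unique. Otherwise let $u$ be the orthogonal projection of $s$ onto the range of $H$.

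The right derivative of $\|e-tu\|_1$ at $t=0$ is at most $-\|u\|_2^2+2\|u_S\|_1$. Success therefore requires $2\|u_S\|_1\ge\|u\|_2^2$. The variable $\|u\|_2^2$ has mean $m$ and variance at most $2m$, so it is at least $m/2$ except with probability $8/m$. Given such a $u$, we have $E\|u_S\|_1\le k\|u\|_2/\sqrt n$. By Markov's inequality, success then has probability at most $2k/(\sqrt n\|u\|_2)\le3k/\sqrt{mn}$. ∎

## 5 Concluding Remarks

With a designed input, efficient identification under outliers is governed by the number of clean samples and not by their fraction. Slightly more than one clean sample per parameter is enough, wherever these samples lie. With $m\log(n/m)$ of them, the error also reaches the rate $\sigma\sqrt{mn}/k$.

Several questions remain. The exponent in the running time grows as $\varepsilon$ and $\delta$ decrease, and the constants in our proof are too large for practical use. We do not know whether the last factor in (3.1) can be removed when $k$ is below $m\log(n/m)$. Finally, the proof uses the independence of the disturbance from the input, so it does not cover feedback or unmodelled dynamics.
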